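\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OG}{\Omega_{\mathcal G}}
\newcommand{\OL}{\Omega_{\mathcal L}}
\newcommand{\pL}{p_{\mathcal L}}

\begin{document}

\title{When Does GAN-based Semi-supervised Learning\\ Produce a Perfect Discriminator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing proofs that GAN-based semi-supervised learning (GAN-SSL) classifies unlabeled data correctly make assumptions about the trained discriminator. It must already distinguish real from fake, and its features must place a generated point between data points of different classes. We remove all assumptions on the trained discriminator other than near-optimality. To do so we add an arbitrarily small gradient penalty, without which the conclusion is false. Suppose each connected component of the data contains a labeled point and the generated points off the data separate the classes in the input space. Under mild regularity conditions, we prove that every near-optimal discriminator is correct at every point of the data manifold. The generator may be arbitrarily close to the data distribution, and the separation condition is necessary in a worst-case sense. The earlier feature-space assumption is violated in a broad family of cases covered by our result. For classes at distance $\delta$ and data of intrinsic dimension $\alpha$, we further show that $\tilde O(\delta^{-\alpha})$ unlabeled samples suffice, simultaneously for all generators that contain a little uniform noise. No learning method can improve this sample size by more than logarithmic factors.
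\end{abstract}

\section{Introduction}
Semi-supervised learning tries to replace labels, which are expensive, by unlabeled inputs, which are cheap. One way to do this uses generative adversarial networks \cite{goodfellow}. In the method of Salimans et al.\ \cite{salimans}, called GAN-SSL below, a $K$-class classifier receives an extra class for generated samples and is trained as the discriminator. The loss on an unlabeled point only rewards calling it real. It does not depend on which of the $K$ classes is chosen, so it is not evident why such points should help.

Two explanations have been given. Dai et al.\ \cite{dai} proved that the discriminator is correct on high-density regions if the generator fills their complement in feature space. Liu and Xiang \cite[Proposition 3]{liu} weakened this requirement. They obtained correctness on the whole data manifold from four hypotheses:
\begin{enumerate}
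\item[(L1)] the discriminator is correct on the labeled points;
\item[(L2)] its largest class logit is positive on all the data and negative on all generated points off the data;
\item[(L3)] every connected piece of the data contains a labeled point;
\item[(L4)] for every data point and every other class, some generated point off the data has its feature on the open segment between the feature of that data point and the feature of a labeled point of the other class.
\end{enumerate}
Only (L3) concerns the learning problem. The other three concern the output of training, and \cite{liu} leaves the validity of (L4) for future work. We therefore ask: \textbf{for which generators does optimizing the objective force the discriminator to be correct on unlabeled data?}

Without regularization, optimality cannot do this, because the class predictions can be changed away from the labeled points at no cost. We add a gradient penalty on the logits with a small weight $\lambda$. The penalty is integrated against Lebesgue measure, so it carries no information about the data. Unlabeled points enter only through the adversarial loss.

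First, we identify the mechanism. The penalty on the $K$ logits exceeds the penalty on the real--fake logit by an amount that controls the variation of the \emph{second largest} logit. If generated points separate the classes, this excess is small at the optimum. The second logit is low at those generated points, so it is low everywhere, while the top logit is high on the data. Hence the top two logits cannot exchange places inside a component. This gives our main result, Proposition \ref{prop:main}: \textbf{one label per component yields a perfect discriminator, with (L1), (L2) and (L4) all removed.}

Second, we show that separation characterizes the generators for which this guarantee holds over all compatible data (Proposition \ref{prop:nec}). The amount of mass off the data is irrelevant as long as it is positive. Thus \textbf{an almost perfect generator can be enough, although a perfect one is not.}

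Finally, we give a finite-sample version that is uniform over noisy generators, so that the generator may be trained on the same data by any rule (Proposition \ref{prop:finite}). Together with a lower bound, it shows that \textbf{penalized GAN-SSL needs a nearly optimal number of unlabeled samples.}

\section{Related Work}
The closest works are \cite{dai,liu}. We take from them the decomposition of a discriminator into a real--fake logit and a class posterior, and the idea that generated points push the decision boundary away from the data. The condition of one label per component is from \cite{liu}. Kumar et al.\ \cite{kumar} gave an informal account, with experiments, of how moderately fake samples make predictions more confident. Gradient and Jacobian penalties have been used in semi-supervised GANs \cite{kumar,mroueh,lecouat}, usually averaged over real or generated samples, and recent work continues to develop training procedures \cite{sedeno}. We know of no earlier result that deduces correctness on unlabeled data from optimality for the $(K+1)$-class objective.

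For methods that explicitly estimate clusters, guarantees are given in \cite{rigollet,singh}. Singh et al.\ \cite{singh} identified the spacing of the unlabeled points as the scale at which a gap becomes detectable, and our lower bound is a simple instance of that phenomenon. What is new here is that GAN-SSL attains this scale up to logarithms.

Several of our tools are classical. Isolated labels require a penalty exponent larger than the dimension \cite{nadler,elalaoui,slepcev}. Vanishing regularization is a standard way to select among solutions of a logistic problem \cite{rosset}. Functions with disjoint supports appear in spatial segregation problems \cite{conti}, which were applied to graph learning in \cite{bozorgnia}. There segregation is built into the model, whereas here it has to be derived from the GAN loss. Our local estimates are of Caccioppoli and Keller--Osserman type \cite{keller,osserman}, and we prove the versions we need.

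\section{Theoretical Analysis}
Let $X=[0,1]^d$ and $K\ge2$. The data manifold $\Omega\subset X$ is a union of disjoint nonempty compact sets $\Omega^1,\dots,\Omega^K$, and $y(x)=k$ on $\Omega^k$. The real distribution $p$ and the distribution $\pL$ of labeled inputs are probability measures on $\Omega$. Except in Proposition \ref{prop:two}, $\pL$ is uniform on a set $\OL$ of $n$ points. The generator is a probability measure $p_G$ on $X$ with support $\OG$. We write $B(x,h)$ for closed Euclidean balls in $X$.

A discriminator has class logits $u=(u_1,\dots,u_K)$, where $u_k=\omega_k^Tf$ for a feature map $f$. The logit of the fake class is zero. Put
\[
s=\log\sum_{k=1}^Ke^{u_k},\qquad \pi_k=e^{u_k-s},\qquad \ell(z)=\log(1+e^z),\qquad \sigma=\ell'.
\]
Then $\sigma(s)$ is the probability of ``real'', and $\pi_k$ is the probability of class $k$ given ``real''. The ordered values are $u_{(1)}\ge\dots\ge u_{(K)}$, and similarly for $\pi$. We call $u$ \textbf{perfect} if $\pi_{y(x)}(x)>1/2$ for every $x\in\Omega$. This implies the conclusion of \cite[Proposition 3]{liu}, namely that the correct logit is strictly the largest.

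Fix $r\ge2$ and $0<\lambda\le1/e$, and set $M=\log(1/\lambda)$. Let $\|\cdot\|$ and $\|\cdot\|_W$ denote the Lebesgue $L^r$ norms on $X$ and on $W\subset X$. Over $u\in W^{1,r}(X)^K$, the discriminator minimizes
\begin{equation}\label{eq:J}
J(u)=L(u)+\E_p\,\ell(-s)+\E_{p_G}\ell(s)+\lambda\sum_{k=1}^K\|\nabla u_k\|^r,
\qquad L(u)=-\E_{\pL}\log\pi_{y(x)}(x).
\end{equation}
The first three terms are the negative of the GAN-SSL objective of \cite{dai,liu}. We call $u$ \textbf{near-optimal} if $J(u)\le\inf J+\lambda$. Such discriminators always exist, and they include all exact minimizers.

We assume $r>d$ unless stated otherwise. Functions in $W^{1,r}$ are then continuous and satisfy Morrey's inequality
\begin{equation}\label{eq:morrey}
|g(x)-g(x')|\le C_0\|\nabla g\|\min(1,|x-x'|)^\gamma,\qquad \gamma=1-d/r,\quad C_0=2\sqrt d/\gamma .
\end{equation}
Lemmas \ref{lem:key} and \ref{lem:critic} and Proposition \ref{prop:cut} (1)--(2) also hold for $2\le r\le d$, with the same proofs, when $p$, $\pL$ and $p_G$ have densities. Lemma \ref{lem:key} contains the main idea and is proved here. All other proofs are in the Appendix.

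\medskip\noindent\textbf{Case Study without the Penalty.}
Suppose $\OG\cap\Omega=\emptyset$. Let $\phi$ be Lipschitz, with $\phi=1$ on $\Omega$ and $\phi=-1$ on $\OG$. Let $z:X\to\mathbb R^K$ be any Lipschitz score that is strictly correct on $\OL$. For $u=t\phi+\log\operatorname{softmax}(tz)$, the unpenalized loss tends to its infimum $0$ as $t\to\infty$, and (L1) and (L2) hold for large $t$. Yet the predictions are those of $z$, which are arbitrary away from $\OL$. So (L4) cannot simply be deleted from the unpenalized theory.

\subsection{Optimal discriminator for a fixed generator}
We compare \eqref{eq:J} with the loss of an ordinary penalized GAN discriminator,
\[
U(s)=\E_p\,\ell(-s)+\E_{p_G}\ell(s)+\lambda\|\nabla s\|^r .
\]
With the excess $\mathcal E=\sum_k|\nabla u_k|^r-|\nabla s|^r$, we have
\begin{equation}\label{eq:split}
J(u)=L(u)+U(s)+\lambda\int_X\mathcal E\,dx .
\end{equation}

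\begin{lemma}\label{lem:key}
For every $u\in W^{1,r}(X)^K$, every $k$ and every $i\ge2$, almost everywhere,
\[
|\nabla u_{(i)}|^r\le2\mathcal E,\qquad |\nabla\pi_k|^r\le\mathcal E .
\]
\end{lemma}
\begin{proof}
Since $\nabla s=\sum_j\pi_j\nabla u_j$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mathcal E\ge\sum_j(1-\pi_j)|\nabla u_j|^r .
\end{equation}
The function $u_{(i)}$ is built from the $u_j$ by maxima and minima. It therefore lies in $W^{1,r}$, and $\nabla u_{(i)}=\nabla u_j$ almost everywhere on $\{u_{(i)}=u_j\}$. On that set $\pi_j\le1/2$, because $i\ge2$. The first bound follows from \eqref{eq:jensen}. Next,
\[
\nabla\pi_k=\pi_k(1-\pi_k)\nabla u_k-\sum_{j\ne k}\pi_k\pi_j\nabla u_j ,
\]
and $\pi_k\le1-\pi_j$ for $j\ne k$. Hence $|\nabla\pi_k|\le\sum_j\pi_j(1-\pi_j)|\nabla u_j|$. By Jensen's inequality, $|\nabla\pi_k|^r\le\sum_j\pi_j(1-\pi_j)^r|\nabla u_j|^r$, which is at most $\mathcal E$ by \eqref{eq:jensen}.
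\end{proof}

To use Lemma \ref{lem:key} we need a discriminator with small excess. We will build one from the solution of the binary problem.

\begin{lemma}\label{lem:critic}
The functional $U$ has a minimizer $s^*$ on $\{s\in W^{1,r}:|s|\le M\}$. Put $v=s^*+M\in[0,2M]$. Then:\\
(1) $U(s^*)\le\inf U+2\lambda$, where the infimum is over all of $W^{1,r}$;\\
(2) $\E_p\,e^{-s^*}\le3$;\\
(3) for every Lipschitz $\eta:X\to[0,1]$ that vanishes on $\Omega$,
\[
\int\eta^r|\nabla v|^r\,dx+\frac12\int\eta^r v\,e^{v/2}\,dp_G\le r^r\int v^r|\nabla\eta|^r\,dx .
\]
\end{lemma}

Part (2) says that $v$ is large on most of the data, whatever the generator. Part (3) says that $v$ is small on generated points away from the data. We will cut $v$ there and give one piece to each class.

Call a compact set $S\subset X\setminus\Omega$ a \textbf{separator} if no connected component of $X\setminus S$ meets two different classes. Equivalently, every path in $X$ between different classes meets $S$.

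\begin{proposition}\label{prop:cut}
Let $S$ be a separator, and let $a\ge0$ satisfy $\E_{\pL}e^{-s^*}\le e^a$. Let $w\in W^{1,r}$ satisfy $0\le w\le v+a$ on $X$, $w=v+a$ on $\Omega$, and $w=0$ near $S$. Let $H>0$ satisfy
\[
H^r\ge2K+1+\big(\|\nabla w\|^r-\|\nabla v\|^r\big)_+ .
\]
Then every near-optimal $u$ has the following properties.\\
(1) $L(u)\le\lambda H^r$, $\int\mathcal E\le H^r$ and $\|\nabla(s-s^*)\|\le2H$.\\
(2) The function $g=v+\log\pi_{(2)}$ satisfies $g\le v$ and $\|\nabla g\|\le4H$.\\
(3) Put $\varepsilon=3K\lambda\exp(\min_Xv+4C_0H)$. Suppose every component of $\Omega$ contains a labeled point and, for some $h>0$,
\begin{equation}\label{eq:crit}
4C_0Hh^\gamma\le1,\qquad 4\varepsilon<\inf_{x\in\Omega}p(B(x,h)),\qquad n\lambda H^r<\log2 .
\end{equation}
Then $u$ is perfect and $\E_p[1-\pi_{y(x)}(x)]\le\varepsilon$.
\end{proposition}

The number $H$ measures only the cost of the cut. It does not include the cost of telling real from fake, which can be much larger when generated points come close to the data.

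\subsection{Optimal discriminator on unlabeled data}
Call $x\in\Omega$ \textbf{regular} if, for all $C\ge1$ and $\beta>0$, we have $p_G(B(x,Ch))\le h^{-\beta}p(B(x,h))$ for all sufficiently small $h$.

\begin{assumption}\label{ass}
(1) Every connected component of $\Omega$ contains a labeled point.\\
(2) There are $c,\alpha>0$ with $p(B(x,h))\ge ch^\alpha$ for all $x\in\Omega$ and $0<h\le1$.\\
(3) The labeled points are regular.\\
(4) The set $\OG\setminus\Omega$ contains a separator.
\end{assumption}

\noindent\textbf{The Reasonableness of Assumption \ref{ass} (1) and (2).}
Part (1) is (L3). Part (2) holds for densities bounded below on compact submanifolds of any dimension, on closures of Lipschitz domains, and on finite unions of such sets. The exponent $\alpha$ is arbitrary.

\medskip\noindent\textbf{The Reasonableness of Assumption \ref{ass} (3).}
This only prevents the generator from concentrating at a labeled point. Atoms of $p$ are regular. Every point is regular if $p_G$ has a bounded density and (2) holds with $\alpha\le d$. By the next lemma, for any fixed generator, labeled points drawn from $p$ are regular with probability one.

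\begin{lemma}\label{lem:reg}
(1) For all $p$ and $p_G$, $p$-almost every point is regular.\\
(2) If $x_0$ is a regular point in the support of $p$, then $s^*(x_0)\ge-o(M)$ as $\lambda\to0$.
\end{lemma}

\noindent\textbf{The Reasonableness of Assumption \ref{ass} (4).}
This holds whenever $\OG$ contains a neighborhood of $\Omega$, because $\{x:\dist(x,\Omega)=\theta\}$ is a separator for small $\theta>0$. A generator that blurs the data therefore qualifies. So does $(1-\epsilon)p+\epsilon\nu$, for any $0<\epsilon\le1$ and any $\nu$ whose support is a separator. For two concentric circles of data, one circle of generated points between them is enough.

\medskip
We can now state the main result.

\begin{proposition}\label{prop:main}
Under Assumption \ref{ass}, there is $\lambda_0>0$ such that the following hold for every $\lambda<\lambda_0$ and every near-optimal discriminator.\\
(1) The discriminator is perfect.\\
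(2) $\E_p[1-\pi_{y(x)}(x)]\le\lambda^{1-o(1)}$ as $\lambda\to0$, uniformly over near-optimal discriminators.\\
(3) If $\OG\setminus\Omega$ is compact, then no point of $\OG\setminus\Omega$ has its feature in the convex hull of the features of the labeled points. In particular, (L4) is false.
\end{proposition}

This compares with \cite[Proposition 3]{liu} and \cite[Proposition 2]{dai} as follows.
\begin{enumerate}
\item Assumption \ref{ass} does not mention the discriminator. In exchange we use the penalty and the regularity conditions (2) and (3).
\item Correct real--fake decisions are not required. The generator may have higher density than the data on part of $\Omega$, where the Bayes decision is ``fake''.
\item Part (3) addresses the question left open in \cite{liu}. When the generated points off the data keep a positive distance from it, the penalized optimum is perfect and violates (L4), for every feature map representing its logits.
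\end{enumerate}

\subsection{Requirement on the generator}
Next we show that separation is the right condition. Fix a probability measure $\nu$ with support $S$, a finite labeled set in $X\setminus S$ that represents every class, and $0<\epsilon<1$. Consider the generator $p_G=(1-\epsilon)p+\epsilon\nu$. Call the data \emph{compatible} if they agree with the labels, $\Omega\cap S=\emptyset$, and Assumption \ref{ass} (1)--(3) hold.

\begin{proposition}\label{prop:nec}
(1) Suppose no component of $X\setminus S$ contains labeled points of different classes. Then, for all compatible data and all sufficiently small $\lambda$, every near-optimal discriminator is perfect.\\
(2) Otherwise, there are compatible data and $c'>0$ such that, for all sufficiently small $\lambda$, every near-optimal discriminator misclassifies a set of $p$-measure at least $c'$.\\
(3) For the perfect generator $p_G=p$, the failure in (2) occurs for every such labeled set.
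\end{proposition}

Part (3) shows that the penalty alone does not explain Proposition \ref{prop:main}. The necessity is a worst-case statement: particular data may be classified correctly without a separator.

\subsection{Optimal discriminator with a noisy generator}
In training, $p$ is an empirical measure and the generator depends on the sample. We therefore need a bound that is uniform over generators. Let $b,\delta\in(0,1]$, and suppose that different classes are at distance at least $\delta$. Call $p_G$ \textbf{$b$-noisy} if it dominates $b$ times Lebesgue measure on $\{x:0<\dist(x,\Omega)<\delta\}$. Any generator becomes $b$-noisy if its output is replaced by a uniform point of $X$ with probability $b$. This requires no knowledge of $\Omega$. Put
\begin{equation}\label{eq:TH}
T=4\log\frac2b+4r\log\frac{768r^3}{\delta},\qquad H(a)=2K+1+\frac6\delta(5rT+a).
\end{equation}

\begin{proposition}\label{prop:finite}
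Let $p$ be the empirical measure of $N\ge3$ inputs in $\Omega$, including the labeled ones. Suppose every component of $\Omega$ contains a labeled point.\\
(1) Let $r\ge2d$ and $H=H(\log 3N)$. Suppose every point of $\Omega$ is within distance $h$ of an input, and
\[
16\sqrt d\,Hh^\gamma\le1,\qquad \lambda<\lambda_0:=\frac{e^{-17\sqrt dH}}{12KNH^r}.
\]
Then, for every $b$-noisy generator, every near-optimal discriminator is perfect on all of $\Omega$.\\
(2) Suppose at least $N/2$ of the inputs are drawn independently from a distribution satisfying Assumption \ref{ass} (2). Take $r=2d\log N$ and $b\ge1/N$. There is $C=C(d,K,c,\alpha)$ such that, if
\[
\delta\ge C(\log N)^3\Big(\frac{\log N}{N}\Big)^{1/\alpha},
\]
then with probability at least $1-1/N$ the conclusion of (1) holds for all $\lambda<\lambda_0$.\\
(3) Let $1\le\alpha\le d$ be an integer and $\delta\le1/6$. There are two binary problems with the same two labeled points and with class distance at least $\delta$, whose distributions satisfy Assumption \ref{ass} (1)--(2) with $c=c(\alpha)$, such that the following holds. Any learner given at most $(3\delta)^{-\alpha}$ independent unlabeled points misclassifies a point of $\Omega$ with probability at least $1/4$ in one of the two problems.
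\end{proposition}

The event in (2) does not depend on the generator. The result therefore covers any solution of the minimax game over a class of $b$-noisy generators. It equally covers a noisy generator trained by feature matching.

The condition $r>d$ is what allows isolated labels and a conclusion at every point. The usual squared penalty, $r=2$, works in every dimension if each component contains a labeled region, however small.

\begin{proposition}\label{prop:two}
Let $r\ge2$ be arbitrary. Suppose $\Omega$ is the closure of an open set $O\subset(0,1)^d$, and $p$ is equivalent to Lebesgue measure on $O$. Suppose $\pL\le\kappa p$ for some $\kappa<\infty$, and $\pL$ gives positive mass to every component of $O$. Then $\E_p[1-\pi_{y(x)}(x)]\to0$ as $\lambda\to0$, uniformly over $b$-noisy generators with a density and over near-optimal discriminators.
\end{proposition}

\section{Conclusions}
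With a small gradient penalty, the GAN-SSL objective itself forces a perfect discriminator from one label per component (Proposition \ref{prop:main}). What is required of the generator is that its points off the data separate the classes (Proposition \ref{prop:nec}), and the unlabeled sample size is optimal up to logarithms (Proposition \ref{prop:finite}). These results concern near-minimizers of a nonconvex objective, and our threshold $\lambda_0$ is exponentially small in $1/\delta$. It remains open whether gradient training reaches such discriminators, and whether weight decay can play the role of the gradient penalty.

\section*{Appendix}
We first check the constant in \eqref{eq:morrey}. Two points $x,x'$ lie in a cube $Q\subset X$ of side $l=|x-x'|_\infty\le\min(1,|x-x'|)$. For smooth $g$, integrate along segments from $x$ and apply H\"older's inequality on each cube $x+t(Q-x)$. This shows that $g(x)$ differs from the mean of $g$ on $Q$ by at most $\sqrt d\,l\,\|\nabla g\|\int_0^1(tl)^{-d/r}dt=\frac12C_0l^\gamma\|\nabla g\|$. The same holds for $x'$, and density gives \eqref{eq:morrey}.

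A separator $S$ is nonempty because $X$ is connected. Put $\mu=3/\dist(S,\Omega)$ and
\begin{equation}\label{eq:cutoff}
W=\{x:\dist(x,S)\le2/\mu\},\qquad \zeta=[3-\mu\dist(\cdot,S)]_0^1,\qquad \chi=[2-\mu\dist(\cdot,S)]_0^1,
\end{equation}
where $[\cdot]_0^1$ is truncation to $[0,1]$. Both functions are $\mu$-Lipschitz and vanish on $\Omega$. Moreover, $\zeta=1$ on $W$, $\chi=0$ off $W$, and $\chi=1$ near $S$.

\subsection*{Proof of Lemma \ref{lem:critic}}
\begin{proof}
A minimizing sequence is bounded in $W^{1,r}$. A subsequence converges weakly and almost everywhere, and uniformly if $r>d$. Bounded convergence and weak lower semicontinuity give a minimizer $s^*$.

(1) Truncating any $s$ to $[-M,M]$ does not increase $\|\nabla s\|$. It increases each of $\ell(s)$ and $\ell(-s)$ by at most $\ell(-M)\le\lambda$.

Call a bounded $\varphi\in W^{1,r}$ admissible if $|s^*+\tau\varphi|\le M$ for all small $\tau>0$. Differentiating at $\tau=0$ gives
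\begin{equation}\label{eq:VI}
\int\sigma(-s^*)\varphi\,dp\le\int\sigma(s^*)\varphi\,dp_G+r\lambda\int|\nabla v|^{r-2}\nabla v\cdot\nabla\varphi\,dx .
\end{equation}

(2) For $\tau\le\lambda$, the map $z\mapsto z+\tau(e^{-z}-1)$ is increasing on $[-M,M]$ and moves both endpoints inward. Hence $\varphi=e^{-s^*}-1$ is admissible. The last term of \eqref{eq:VI} is then nonpositive. The claim follows from
\[
\sigma(-z)(e^{-z}-1)=e^{-z}-2\sigma(-z)\ge e^{-z}-2,\qquad \sigma(z)(e^{-z}-1)\le1 .
\]

(3) The function $\varphi=-\eta^rv$ is admissible and vanishes on $\Omega$. By \eqref{eq:VI} and Young's inequality,
\begin{align*}
r\int\eta^r|\nabla v|^r+\frac1\lambda\int\sigma(s^*)\eta^rv\,dp_G
&\le r\int(\eta|\nabla v|)^{r-1}\,(rv|\nabla\eta|)\\
&\le(r-1)\int\eta^r|\nabla v|^r+r^r\int v^r|\nabla\eta|^r .
\end{align*}
Since $0\le v\le2M$, we have $\sigma(s^*)/\lambda=e^v/(1+\lambda e^v)\ge\frac12e^{v/2}$.
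\end{proof}

\subsection*{Proof of Proposition \ref{prop:cut}}
\begin{proof}
(1) Group the components of $X\setminus S$ into disjoint relatively open sets $X_1,\dots,X_K$ with $\Omega^k\subset X_k$. Define
\[
\tilde u_k=-M-a+w\,\mathbf 1_{X_k}.
\]
Since $w$ vanishes near $S$, the function $w\mathbf 1_{X_k}$ locally equals either $w$ or $0$. So $\tilde u_k\in W^{1,r}$ and $\sum_k\|\nabla\tilde u_k\|^r=\|\nabla w\|^r$.

The real--fake logit of $\tilde u$ satisfies $e^{\tilde s}=\lambda e^{-a}(e^w+K-1)$. Hence $\tilde s\ge s^*$ on $\Omega$. On all of $X$ we have $e^{\tilde s}\le e^{s^*}+(K-1)\lambda$, and so $\ell(\tilde s)\le\ell(s^*)+(K-1)\lambda$. Also,
\[
L(\tilde u)=\E_{\pL}\log\big(1+(K-1)e^{-v-a}\big)\le(K-1)\lambda e^{-a}\,\E_{\pL}e^{-s^*}\le(K-1)\lambda .
\]
Combining these bounds with Lemma \ref{lem:critic} (1), a near-optimal $u$ satisfies
\[
J(u)\le J(\tilde u)+\lambda\le U(s^*)+\lambda\big(2K-1+\|\nabla w\|^r-\|\nabla v\|^r\big)\le\inf U+\lambda H^r .
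\]
By \eqref{eq:split}, each of the nonnegative quantities $L(u)$, $U(s)-\inf U$ and $\lambda\int\mathcal E$ is at most $\lambda H^r$.

For $r\ge2$, Clarkson's inequality states that $|\frac{\xi+\xi'}2|^r+|\frac{\xi-\xi'}2|^r\le\frac12(|\xi|^r+|\xi'|^r)$ for $\xi,\xi'\in\mathbb R^d$. With the convexity of $\ell$, it gives
\[
\lambda2^{-r}\|\nabla(s-s^*)\|^r\le\frac{U(s)+U(s^*)}2-U\Big(\frac{s+s^*}2\Big)\le\frac{\lambda(H^r+2)}2\le\lambda H^r .
\]

(2) We have $g\le v$ because $\pi_{(2)}\le1$. Since $g=u_{(2)}-(s-s^*)+M$, part (1) and Lemma \ref{lem:key} give $\|\nabla g\|\le2^{1/r}H+2H\le4H$.

(3) By (2) and \eqref{eq:morrey}, $\max g\le\min v+4C_0H$. Moreover,
\[
1-\pi_{(1)}\le K\pi_{(2)}=K\lambda e^ge^{-s^*}.
\]
Lemma \ref{lem:critic} (2) now gives $\E_p[1-\pi_{(1)}]\le\varepsilon$.

Let $x\in\Omega$. By the second condition in \eqref{eq:crit}, there are $x'\in B(x,h)$ and $k$ with $\pi_k(x')>3/4$. Lemma \ref{lem:key} gives $\|\nabla\pi_k\|\le H$, so the first condition yields $\pi_k(x)>1/2$. Thus the disjoint relatively open sets $\{\pi_k>1/2\}$ cover $\Omega$, and each component of $\Omega$ lies in one of them. At a labeled point, $-\log\pi_y\le nL(u)<\log2$. Each component contains such a point and belongs to a single class, so $u$ is perfect. In particular $\pi_{(1)}=\pi_y$ on $\Omega$, which gives the last claim.
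\end{proof}

\subsection*{Proof of Lemma \ref{lem:reg}}
\begin{proof}
(1) Fix an integer $C\ge1$. Put $h_j=2^{-j}$ and $R_j(x)=p_G(B(x,2Ch_j))/p(B(x,h_j))$, which is defined on the support of $p$. A ball of radius $2Ch_j$ can be partitioned into at most $m=m(C,d)$ Borel sets of diameter at most $h_j$. On each such set $A$ we have $p(B(x,h_j))\ge p(A)$. Hence
\[
\int R_j\,dp=\int\int_{B(z,2Ch_j)}\frac{dp(x)}{p(B(x,h_j))}\,dp_G(z)\le m .
\]
So $\sum_jj^{-2}R_j(x)<\infty$ for $p$-almost every $x$, and then $R_j(x)\le j^2$ for large $j$. For $h_j\le h\le2h_j$, the ratio $p_G(B(x,Ch))/p(B(x,h))$ is at most $R_j(x)$. It is therefore $O(\log^2(1/h))$. Intersecting over integers $C$ proves the claim.

(2) Fix $\epsilon\in(0,1)$. Choose $C\ge1$ so large that $\kappa=2^{d+1}C^{d-r}$ satisfies $2\kappa+2C_0\kappa^{1/r}\le\epsilon$. Put
\[
P(h)=p(B(x_0,h)),\qquad Q(h)=\lambda M^{r-1}h^{d-r}.
\]
For small $\lambda$, let $h$ be the smallest number of the form $2^{-j}$ with $P(h)\ge Q(h)$. Then $h\to0$ as $\lambda\to0$, because $P$ is positive. Also $h^{r-d}\ge\lambda$, because $Q(h)\le1$. By minimality, $P(h/2)<2^{r-d}Q(h)$. Regularity at radius $h/2$, with constant $2C$ and $\beta=\epsilon(r-d)/2$, therefore gives
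\begin{equation}\label{eq:mass}
p_G(B(x_0,Ch))=O\big(\lambda^{-\epsilon/2}Q(h)\big).
\end{equation}
Define
\[
\psi(x)=-\epsilon M-\frac{M|x-x_0|}{Ch},\qquad \varphi=(\psi-s^*)_+,\qquad Y=\{\varphi>0\}.
\]
Then $\varphi$ is admissible, $\varphi\le M$, and $Y\subset B(x_0,Ch)$. On $Y$ we have $\sigma(-s^*)\ge1/2$ and $\sigma(s^*)\le\lambda^\epsilon$. By convexity, $r|\nabla v|^{r-2}\nabla v\cdot\nabla\varphi\le|\nabla\psi|^r-|\nabla v|^r$ almost everywhere on $Y$. Thus \eqref{eq:VI} and \eqref{eq:mass} give, for small $\lambda$,
\begin{align*}
\frac12\int\varphi\,dp+\lambda\int_Y|\nabla v|^r
&\le M\lambda^\epsilon p_G(B(x_0,Ch))+\lambda\int_Y|\nabla\psi|^r\\
&\le\big(o(1)+2^dC^{d-r}\big)MQ(h)\le\kappa MQ(h).
\end{align*}
Since $P(h)\ge Q(h)$, the minimum of $\varphi$ on $B(x_0,h)$ is at most $2\kappa M$. Both gradient integrals in the display are at most $\kappa M^rh^{d-r}$, so $\|\nabla\varphi\|\le2\kappa^{1/r}Mh^{-\gamma}$. By \eqref{eq:morrey}, $\varphi(x_0)\le\epsilon M$. Hence $s^*(x_0)\ge\psi(x_0)-\varphi(x_0)\ge-2\epsilon M$ for all small $\lambda$.
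\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}
\begin{proof}
Let $S\subset\OG\setminus\Omega$ be a separator. If $\OG\setminus\Omega$ is compact, take $S$ to be this whole set. We use the notation \eqref{eq:cutoff}. All limits are as $\lambda\to0$, and none of the bounds depends on $u$.

We first show that $\max_Sv=o(M)$. Lemma \ref{lem:critic} (3) with $\eta=\zeta$ gives
\begin{equation}\label{eq:local}
\int\zeta^r|\nabla v|^r+\frac12\int_Wv\,e^{v/2}\,dp_G\le(2r\mu M)^r .
\end{equation}
Hence $\|\nabla(\zeta v)\|=O(M)$. By \eqref{eq:morrey}, the functions $v/M$ are equicontinuous on $W$. Given $\epsilon>0$, choose $h_\epsilon\le2/\mu$, independent of $\lambda$, such that $v/M$ varies by at most $\epsilon/2$ on $B(x,h_\epsilon)$ for all $x\in S$. Since $S$ is a compact subset of $\OG$, we have $b_\epsilon=\inf_{x\in S}p_G(B(x,h_\epsilon))>0$. If $\max_Sv\ge\epsilon M$, the left side of \eqref{eq:local} is at least $\frac14b_\epsilon\epsilon Me^{\epsilon M/4}$. This is impossible for large $M$.

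(1) and (2). Put $a=\max_{x\in\OL}(-s^*(x))_+$. By Lemma \ref{lem:reg}, $a=o(M)$. Let
\[
t=1+a+\max_Sv=o(M),\qquad w=(v+a-t\chi)_+ .
\]
Then $w=v+a$ off $W$, and $w=0$ near $S$ by continuity. By \eqref{eq:local}, $Z=\|\nabla v\|_W=O(M)$, so
\[
\|\nabla w\|^r-\|\nabla v\|^r\le(Z+t\mu)^r-Z^r=o(M^r).
\]
Proposition \ref{prop:cut} therefore applies with $H=o(M)$. Since $\min v=o(M)$, we have $\varepsilon=\lambda^{1-o(1)}$. Take $h=M^{-1/\gamma}$. Then $Hh^\gamma\to0$ and $n\lambda H^r\to0$. Also $\inf_{x\in\Omega}p(B(x,h))\ge cM^{-\alpha/\gamma}$, which exceeds $4\varepsilon$ for small $\lambda$. So \eqref{eq:crit} holds, and both claims follow.

(3) Let $\Sigma=\sum_ku_k$, and write
\[
\Sigma-v=(u_{(1)}-s)+(s-v)+\sum_{i\ge2}u_{(i)} .
\]
The first term lies in $[-\log K,0]$. The remaining terms have oscillation $O(H)=o(M)$ on $X$, by Proposition \ref{prop:cut} (1), Lemma \ref{lem:key} and \eqref{eq:morrey}. Now $v\ge M-a$ on $\OL$, while $v=o(M)$ on $S$. Hence
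\[
\min_{\OL}\Sigma-\max_S\Sigma\ge M-o(M)>0 .
\]
Since $\Sigma=(\sum_k\omega_k)^Tf$ is linear in the feature, $f(S)$ is disjoint from the convex hull of $f(\OL)$. This contradicts (L4) at any labeled data point.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:nec}}
\begin{proof}
(1) Each component of $\Omega$ lies in one component of $X\setminus S$ and contains a labeled point. So $S$ is a separator, and Proposition \ref{prop:main} applies.

We prove (2) and (3) together. For (3), take $\epsilon=0$ and $S=\emptyset$. There is a simple polygonal arc $\Gamma\subset X\setminus S$ from a labeled point $x_1$ of class $k$ to a labeled point $x_2$ of class $j\ne k$. By passing to a subarc, we may assume that it contains no other labeled point. Let $p$ be any probability measure on $\Omega_0=\Gamma\cup\OL$. The constants below do not depend on $p$ or $\lambda$.

The function $\ell(-t)+(1-\epsilon)\ell(t)$ attains its minimum $U_0$ at $s_0=-\log(1-\epsilon)$. So the two adversarial terms in \eqref{eq:J} always sum to at least $U_0$. Choose a Lipschitz $\phi$ with $\phi=0$ on $\Omega_0$ and $\phi=1$ on $S$. Choose a Lipschitz $z:X\to\mathbb R^K$ that equals the one-hot label at each labeled point. The discriminator
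\[
\tilde u=s_0-(s_0+M)\phi+\log\operatorname{softmax}(Mz)
\]
has supervised loss at most $(K-1)\lambda$, adversarial loss at most $U_0+\lambda$, and Lipschitz constant $O(M)$. Consequently every near-optimal $u$ satisfies
\[
L(u)=O(\lambda M^r),\qquad \max_i\|\nabla u_i\|=O(M).
\]
The first bound gives $u_k(x_1)-u_j(x_1)\ge M/2$ for small $\lambda$. By the second bound and \eqref{eq:morrey}, $u_k>u_j$ on $B(x_1,h_0)$ for a constant $h_0>0$.

Now choose a closed subarc $\Gamma'\subset\Gamma$ that contains $x_2$, does not contain $x_1$, and has positive length inside $B(x_1,h_0)$. Give it class $j$ and put $\Omega=\Gamma'\cup\OL$. Let $p$ be the average of $\pL$ and normalized length on $\Gamma'$. Assumption \ref{ass} (1) holds, (2) holds with $\alpha=1$, and (3) holds because the labeled points are atoms. The set $\Gamma'\cap B(x_1,h_0)$ has positive $p$-measure and is misclassified.
\end{proof}

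\subsection*{Proof of Proposition \ref{prop:finite}}
\begin{proof}
We begin with an estimate for $b$-noisy generators that holds for all $r\ge2$. Let $S=\{x:\dist(x,\Omega)=\delta/2\}$. Its complement is the disjoint union of the relatively open sets $\{\dist(\cdot,\Omega^k)<\delta/2\}$ and $\{\dist(\cdot,\Omega)>\delta/2\}$, so $S$ is a separator. In \eqref{eq:cutoff} we have $\mu=6/\delta$, and $p_G\ge b\,dx$ on $\{\zeta>0\}$.

Put $I=\int(\zeta v)^r$ and $I'=\int_{\{v>T\}}(\zeta v)^r$. Lemma \ref{lem:critic} (3) with $\eta=\zeta^2$ gives
\begin{equation}\label{eq:KO}
\int\zeta^{2r}|\nabla v|^r+\frac b2\int\zeta^{2r}v\,e^{v/2}\,dx\le(2r\mu)^rI .
\end{equation}
For $z\ge T$ we have both $e^{z/4}\ge\frac2b(2r\mu)^r(8r)^{2r}$ and $e^{z/4}\ge(z/(8r))^{2r}$. Hence $\frac b2ze^{z/2}\ge(2r\mu)^rz^{2r}$. By the Cauchy--Schwarz inequality and \eqref{eq:KO},
\[
(I')^2\le\int_{\{v>T\}}(\zeta v)^{2r}\le I\le T^r+I' .
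\]
Since $T^r\ge2$, this forces $I'\le T^r$ and $I\le2T^r$. Therefore
\begin{equation}\label{eq:vW}
\|v\|_W\le2T,\qquad \|\nabla v\|_W\le4r\mu T .
\end{equation}
Let $w=(1-\chi)(v+a)$. It equals $v+a$ off $W$ and vanishes near $S$, and
\[
\|\nabla w\|_W\le4r\mu T+\mu(2T+a)\le\mu(5rT+a).
\]
So Proposition \ref{prop:cut} applies with $H=H(a)$ from \eqref{eq:TH}, whenever $a\ge0$ and $\E_{\pL}e^{-s^*}\le e^a$.

(1) Each labeled point has $p$-mass at least $1/N$. By Lemma \ref{lem:critic} (2), we may take $a=\log3N$. The set $W$ contains a cube of side $2/(\mu\sqrt d)$, so \eqref{eq:vW} gives
\[
\min v\le2T(\mu\sqrt d/2)^{d/r}\le\sqrt d\,\mu T\le H .
\]
Since $r\ge2d$, we have $C_0\le4\sqrt d$, and so $\varepsilon\le3K\lambda e^{17\sqrt dH}$. Finally, $p(B(x,h))\ge1/N$ for $x\in\Omega$, and $n\le N$. The hypotheses now imply all three conditions in \eqref{eq:crit}.

(2) Put $h=4\big(4\log N/(cN)\big)^{1/\alpha}$. For large $C$ we have $h\le\delta\le1$. Take a maximal subset of $\Omega$ with pairwise distances greater than $h/2$. The balls of radius $h/4$ around its points are disjoint, and each has sampling probability at least $4\log N/N$. So there are at most $N$ of them, and each misses the sample with probability at most $N^{-2}$. With probability at least $1-1/N$, every point of $\Omega$ is thus within $h$ of an input.

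Since $c\le1$, we have $h\ge N^{-1/\alpha}$. With $r=2d\log N$ this gives $h^\gamma\le e^{1/(2\alpha)}h$. Since $\delta\ge N^{-1/\alpha}$ and $b\ge1/N$, we have $T=O(\log^2N)$ and $H=O(\delta^{-1}\log^3N)$, with constants depending only on $d,K,\alpha$. Hence $16\sqrt dHh^\gamma\le1$ when $C$ is large, and (1) applies.

(3) For $i=1,2,3$, let $Q_i=[\frac{i-1}3,\frac i3]^\alpha\times\{0\}^{d-\alpha}$. Consecutive cubes share one corner. Label the center of $Q_1$ with class $1$ and the center of $Q_3$ with class $2$.

In the first problem, replace $Q_2$ by its subset of points at sup-distance at least $\delta$ from the corner shared with $Q_1$, and give this subset class $2$. In the second problem, use the corner shared with $Q_3$ and give the subset class $1$. In both problems $Q_1$ has class $1$, $Q_3$ has class $2$, and the distribution is uniform on the union. There are two components, at distance at least $\delta$. Each point lies in an $\alpha$-dimensional box contained in $\Omega$ with sides at least $1/6$, so Assumption \ref{ass} (2) holds with $c=c(\alpha)$.

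The total variation distance between the two input distributions is $\delta^\alpha/(3^{1-\alpha}-\delta^\alpha)\le(3\delta)^\alpha/2$. For samples of size at most $(3\delta)^{-\alpha}$, it is at most $1/2$. The center of $Q_2$ belongs to both data manifolds and has different classes in them. The two probabilities of misclassifying it therefore sum to at least $1/2$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:two}}
\begin{proof}
By Lemma \ref{lem:critic} (2), we may take $a=\log3\kappa$ in the first part of the previous proof. So Proposition \ref{prop:cut} (1)--(2) hold with a constant $H$ independent of $\lambda$ and of the generator. Consider any sequence of generators and near-optimal discriminators with $\lambda\to0$. It suffices to find a subsequence along which the claimed limit holds.

We have $\|\nabla g_+\|\le4H$, and $\|g_+\|_W\le\|v\|_W\le2T$ by \eqref{eq:vW}. Since $W$ has positive volume, the Poincar\'e inequality bounds $g_+$ in $L^r(X)$. Thus $\{g>M/3\}$ has Lebesgue measure tending to zero, and hence $p$-measure tending to zero. By Lemma \ref{lem:critic} (2), $p\{s^*<-M/3\}\le3e^{-M/3}$. Outside these two sets, $\pi_{(2)}=e^{g-s^*-M}\le e^{-M/3}$. So $\pi_{(2)}\to0$ in $p$-probability.

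By Lemma \ref{lem:key}, $\pi$ is bounded in $W^{1,r}$. By the Rellich theorem, a subsequence converges almost everywhere to some $\pi^\infty\in W^{1,r}(X)^K$. Almost everywhere on $O$, this limit is a probability vector whose second largest entry is zero. Each $\pi_k^\infty$ therefore takes only the values $0$ and $1$ on $O$. The gradient of a Sobolev function vanishes almost everywhere on each level set, so $\pi^\infty$ is constant on each component of $O$.

Finally, $\E_{\pL}[1-\pi_y]\le L(u)\le\lambda H^r\to0$. Since $\pL$ has a density and gives positive mass to each component, $\pi_y^\infty=1$ almost everywhere on $O$. Bounded convergence gives $\E_p[1-\pi_y]\to0$ along the subsequence.
\end{proof}

\end{document}
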